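\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tO}{\widetilde{O}}

\title{The limits of nesting QSVT, products and LCU\\ for multivariable quantum eigenvalue transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and An implement functions of $n$ commuting matrices by combining quantum singular value transformation (QSVT), products and linear combination of unitaries (LCU), at a cost that can be exponential in $n$. We study how much can be gained by nesting these three operations arbitrarily, with amplitude amplification at the end. Our lower bounds concern this class of algorithms, not unrestricted circuits, and the hard functions are random. Some Boolean function of $n$ commuting reflections needs $2^{n/4-o(n)}$ queries at every nesting depth, even with $o(n)$ qubits of additional workspace. Without such workspace, the worst-case cost with $h$ nested layers of QSVT is $2^{n/2}(h/n)^{\Theta(h)}$ whenever $h$ and $n/h$ exceed a constant. The exponent $1/2$ is thus optimal for $h=o(n)$. It fails at linear depth, where we give an exact algorithm with $O(2^{17n/35})$ queries. As applications, for shallow nestings without workspace we determine the optimal exponential base in the contour-integral problem (at exponentially small error) and the optimal power of the frequency cutoff in the Fourier problem.
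\end{abstract}

\tableofcontents

\section{Introduction}

Many quantum algorithms for matrix functions are assembled from three operations on block-encodings: QSVT, multiplication and LCU~\cite{GSLW,CW}. For one Hermitian matrix these operations implement every bounded polynomial with essentially optimal query complexity. For several commuting matrices, Jiang and An~\cite{JA} apply QSVT to each matrix, multiply the results, and use LCU to sum a discretized contour or Fourier integral. They observe that simple multivariable functions can be obtained by combining univariate ones, while for complicated functions their cost may be exponential in the number of variables.

Their algorithms use only one round of this procedure. One could feed the result into another QSVT, multiply and add again, and continue. Whether such superpositions reach every multivariable function efficiently is a quantitative analogue of Hilbert's thirteenth problem. We show that they do not. We also show that nesting does help, and determine by how much as a function of the depth.

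\subsection{Problem statement}

Let $\A=(A_1,\dots,A_n)$ be commuting normal contractions, with block-encodings $U_j$ of normalization $1$. A \emph{query} applies $I$, $U_j$ or $U_j^\dagger$ according to a control register. It can be built from one controlled call to each $U_j$ and $U_j^\dagger$, so lower bounds on queries also bound the total number of oracle calls. We do not count other gates.

For an even or odd polynomial $p$ and a matrix $G$, put $p^\diamond(G)=r(G^\dagger G)$ if $p(x)=r(x^2)$, and $p^\diamond(G)=G\,r(G^\dagger G)$ if $p(x)=x\,r(x^2)$.

\begin{definition}[Formula]
A \emph{formula} with workspace dimension $w$ is a finite expression built by the following rules. It defines a function $G$ from the closed unit polydisc to the $w\times w$ contractions, and has a \emph{cost} and a \emph{depth}.
\begin{enumerate}
\item Constant contractions have cost $0$. The leaves $z_jI$ and $\bar z_jI$ have cost $1$. All have depth $0$.
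\item LCU: $\sum_ic_iG_i$, where $\sum_i|c_i|\le1$ and the number of terms is arbitrary. Its cost and depth are the maxima of those of the $G_i$.
\item Product: $G_1G_2$. The costs add, and the depth is the maximum.
\item QSVT: $p^\diamond(G)$, where $p$ is an even or odd complex polynomial of degree $k$ with $|p|\le1$ on $[-1,1]$. The cost is multiplied by $k$, and the depth increases by $1$.
\end{enumerate}
The \emph{output} is $g=G_{11}$. The formula is \emph{scalar} if $w=1$.
\end{definition}

With real polynomials, a formula of cost $q$ gives a block-encoding of $g(\A)$ using $q$ queries~\cite{GSLW}. Our algorithms use only real polynomials; allowing complex ones strengthens the lower bounds. The ancillas used internally by LCU, products and QSVT are free and unlimited. The workspace consists of $\log w$ further qubits on which arbitrary gates may act.

\begin{definition}[Total cost]
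A formula of cost $q$ \emph{solves} the instance $(f,\A,\psi)$ with error $\epsilon$ if the normalizations of $g(\A)\psi$ and $f(\A)\psi$ are within distance $\epsilon$. Its \emph{total cost}, which includes amplitude amplification, is
\[
Q=\max\{q,1\}/\|g(\A)\psi\|.
\]
\end{definition}

This is the state preparation problem of~\cite{JA}. Both coherent algorithms of that paper are scalar formulas of depth at most $2$. Throughout, $\log$ has base $2$, and $C,c>0$ are absolute constants that may change from line to line.

\subsection{Main results}

\subsubsection{Arbitrary nesting}

A \emph{reflection} is a Hermitian matrix with eigenvalues $\pm1$. An unrestricted circuit applies any $f:\{\pm1\}^n\to\{\pm1\}$ to commuting reflections with $2n$ queries: it writes the eigenvalues into $n$ qubits, applies the sign, and uncomputes. Formulas with a smaller workspace cannot imitate this.

\begin{result}[Informal version of Theorem~\ref{thm:lower}]
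For all large $n$ there is a Boolean function of $n$ commuting reflections for which every formula with workspace dimension $w$, of any depth and with error $1/2$, has total cost
$\Omega\bigl(2^{n/4}w^{-3/4}(n+\log w)^{-1/4}\bigr)$.
\end{result}

\subsubsection{Dependence on the depth}

Let $Q(n,h)$ be the optimal total cost of scalar formulas of depth at most $h$ and error $1/2$, in the worst case over Boolean functions of $n$ commuting reflections and over states.

\begin{result}[Informal version of Theorem~\ref{thm:depth}]
If $h$ and $n/h$ exceed an absolute constant, then
\[
Q(n,h)=2^{n/2}(h/n)^{\Theta(h)}.
\]
With no restriction on the depth, $Q(n,\infty)=O(2^{17n/35})$.
\end{result}

Both Parseval's identity and Grover search over the truth table suggest that $2^{n/2}$ is the natural cost. The result shows that this exponent is correct for every sublinear depth, and wrong for every linear depth.

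\subsubsection{Applications}

The first application concerns the $n$th power of a constant in the contour-integral bound of~\cite{JA}. Put $\lambda_R=(1-R^{-2})^{-1/2}$.

\begin{result}[Informal version of Theorem~\ref{thm:contour}]
Fix $R>1$, and consider holomorphic functions bounded by $1$ on the polydisc of radius $R$, applied to commuting contractions. At error $2^{-C_Rn}$, where $C_R$ is a constant depending on $R$, and output norm at least $1/2$, the optimal worst-case total cost of scalar formulas of depth at most $n/\log n$ is $\lambda_R^{\,n\pm o(n)}$. At any depth, with $o(n)$ workspace qubits, it is at least $\lambda_R^{\,n/2-o(n)}$.
\end{result}

For $R=2$ the optimal base is $2/\sqrt3$. The bound of~\cite{JA} for circles of radius $2$ has base $8$.

The Fourier algorithm of~\cite{JA} reduces its target to a finite Fourier sum. For a sum bounded by $1$, with cutoff $d$ and a fixed number $n$ of variables, the coefficient norm is at most $(2d+1)^{n/2}$. The cost is therefore $\tO(d^{n/2+1})$.

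\begin{result}[Informal version of Theorem~\ref{thm:fourier}]
Fix $n\ge2$, and consider such sums of commuting Hermitian contractions, at constant error and output norm. For scalar formulas of depth $h$, where $h\to\infty$ and $h=o(\log d)$, the optimal worst-case total cost is $d^{n/2\pm o(1)}$. For scalar formulas of unrestricted depth it lies between $d^{n/4-o(1)}$ and $\tO(d^{\max\{1,17n/35\}})$.
\end{result}

Finally, the hybrid algorithms of~\cite{JA} use a number of samples proportional to the fourth power of the coefficient norm. Theorem~\ref{thm:hybrid} shows that this power cannot be lowered in the worst case by running their Hadamard test on other nearly unitary formulas of polynomial cost and workspace dimension, even adaptively.

\subsection{Related works}

The algorithms of Borns-Weil, Saffat and Stier~\cite{BSS} and of Jing, Wang, Yu and Zhang~\cite{JWYZ} are also linear combinations of products of univariate factors. Their normalizations can be exponential in $n$. Rossi, Ceroni and Chuang~\cite{RCC} propose modular composition of signal processing gadgets and ask for separations from LCU. Quantum Kolmogorov--Arnold networks~\cite{QKAN} nest the three operations studied here.

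For unrestricted circuits, Low~\cite{Low} gives a general characterization. Wang, Zhuang, Dou, Chen and Guo~\cite{WZDCG} prove that $\Theta(nD)$ queries are necessary in the worst case, and sufficient, for exact synthesis at normalization $2$ of bounded polynomials of total degree $D\ge3$ in commuting Hermitian contractions. In particular, unrestricted circuits implement the Fourier sums above with $\tO(d)$ queries. Our bounds show that such performance requires going beyond formulas with small workspace. Zhang and Shao~\cite{ZS} prove ancilla--query tradeoffs for a different task, LCU of arbitrary black-box unitaries. We know of no earlier superpolynomial lower bound for arbitrary nestings of the three operations.

Several ideas are borrowed. Entropy arguments against superpositions go back to Vitushkin~\cite{Vit}. Section~\ref{sec:any} adapts layer-by-layer Gaussian complexity bounds for neural networks~\cite{BM}. Section~\ref{sec:shallow} adapts the approximate description length of Daniely and Granot~\cite{DG} and randomized multilevel estimation~\cite{RG}, and uses Dubiner's metric~\cite{Dub}. Our algorithms use exact amplitude amplification~\cite{BHMT}, recursively as in Ambainis's exact algorithms~\cite{Amb}. The guessing step in Lemma~\ref{lem:round} is a form of rejection sampling~\cite{HJMR}. Random homogeneous polynomials are used as in work on the Bohr radius~\cite{BK}.

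\subsection{Discussions}

We do not determine the exponent at unrestricted depth. For scalar formulas it lies between $1/4$ and $17/35$, and we have not optimized the latter.

The hard functions are not explicit, and this is difficult to avoid. By Lemma~\ref{lem:round}, a binary Boolean gate multiplies the cost by at most a constant. A superpolynomial bound at unrestricted depth for a function in $\mathsf P$ would therefore show that $\mathsf P$ is not contained in nonuniform $\mathsf{NC}^1$.

\subsection{Organization}

Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} gives the algorithms for reflections. Section~\ref{sec:app} contains the applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian width}

Let $X$ be a set of $N\ge\max\{n,2\}$ points of the closed unit polydisc. For functions on $X$, write $\langle a,b\rangle=N^{-1}\sum_x\overline{a(x)}b(x)$, with norm $\|\cdot\|_2$. The \emph{Gaussian width} of a class $\F$ of matrix-valued functions is
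\[
\G(\F)=\E\sup_{G\in\F}N^{-1/2}\sum_{x\in X}\re\operatorname{tr}\bigl(\Gamma_x^\dagger G(x)\bigr),
\]
where the real and imaginary parts of all entries of the $\Gamma_x$ are independent standard Gaussians. It is unchanged by taking convex hulls. We use three standard facts; see, for example,~\cite{Ver}.

\begin{itemize}
\item \emph{Sudakov--Fernique.} If centered Gaussian processes satisfy $\E(Y_s-Y_t)^2\le\E(Z_s-Z_t)^2$ for all $s,t$, then $\E\sup Y\le\E\sup Z$.
\item \emph{Concentration.} A $\sigma$-Lipschitz function of standard Gaussians exceeds its mean by $t$ with probability at most $e^{-t^2/2\sigma^2}$. For $M$ such functions, $\E\max Z_i\le\max\E Z_i+\sigma\sqrt{2\ln M}$.
\item \emph{Dudley's bound.} If a scalar class is covered by $\mathcal N(\epsilon)$ balls of radius $\epsilon$ in $\|\cdot\|_2$, then for every $\epsilon_0>0$,
$\G(\F)\le C\epsilon_0\sqrt N+C\int_{\epsilon_0}^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$.
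\end{itemize}

\subsection{Lipschitz bounds for QSVT}

A real polynomial of degree $k$ bounded by $1$ on a Euclidean unit ball is $k^2$-Lipschitz there (Markov, Kellogg~\cite{Kel}). A real trigonometric polynomial $t$ of degree $k$ with $|t|\le1$ satisfies $|t'|\le k\sqrt{1-t^2}$ (Bernstein--Szeg\H{o}~\cite{BE}). Taking real parts after a rotation extends the first statement, and the bound $|t'|\le k$, to complex values.

Lift the closed unit disc to the upper hemisphere by
\[
\Phi(z)=\bigl(z,\sqrt{1-|z|^2}\bigr)\in\mathbb C\times\mathbb R.
\]

\begin{lemma}\label{lem:lip}
Let $p$ be an even or odd polynomial of degree $k$ with $|p|\le1$ on $[-1,1]$.
\begin{enumerate}
\item[(i)] For contractions $G,G'$, we have $\|p^\diamond(G)-p^\diamond(G')\|_F\le k^2\|G-G'\|_F$.
\item[(ii)] For scalars, the map $\Phi(z)\mapsto\Phi(p^\diamond(z))$ is $k$-Lipschitz in the spherical distance.
\end{enumerate}
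\end{lemma}

\begin{proof}
On the disc, $P(z)=p^\diamond(z)$ is a polynomial of degree $k$ in the real and imaginary parts of $z$, bounded by $1$. Hence it is $k^2$-Lipschitz.

(i) For odd $p$ we follow~\cite{ACP}. Write $G=\sum_i\sigma_iu_iv_i^\dagger$ and $G'=\sum_j\sigma_j'u_j'v_j'^\dagger$. Put $(u_i^\dagger u_j')(v_j'^\dagger v_i)=m_{ij}\omega_{ij}$, with $m_{ij}\ge0$ and $|\omega_{ij}|=1$. The row and column sums of $(m_{ij})$ are at most $1$, and
\[
\|p^\diamond(G)-p^\diamond(G')\|_F^2=\sum_{i,j}m_{ij}|P(\sigma_i)-P(\omega_{ij}\sigma_j')|^2+\sum_i\Bigl(1-\sum_jm_{ij}\Bigr)|P(\sigma_i)|^2+\sum_j\Bigl(1-\sum_im_{ij}\Bigr)|P(\sigma_j')|^2.
\]
Since $P(0)=0$, each term is at most $k^4$ times the same term for $P(z)=z$.

For $p(x)=r(x^2)$, Markov's inequality makes $r$ a $(k^2/2)$-Lipschitz function on $[0,1]$. Expanding in the two eigenbases gives the same Frobenius Lipschitz constant on positive contractions. Finally, $\|G^\dagger G-G'^\dagger G'\|_F\le2\|G-G'\|_F$.

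(ii) Any two points of the closed upper hemisphere lie on a half great circle starting at some point $\zeta$ of the equator. For $\Phi(P(z))$ and $\Phi(P(z'))$, the distance is therefore
\[
\bigl|\arccos\re(\bar\zeta P(z))-\arccos\re(\bar\zeta P(z'))\bigr|.
\]
Along a great circle through $\Phi(z)$ and $\Phi(z')$, the function $\re(\bar\zeta P)$ is a trigonometric polynomial of degree at most $k$, bounded by $1$. Its arccosine is $k$-Lipschitz by the Bernstein--Szeg\H{o} inequality.
\end{proof}

\section{Lower bounds}\label{sec:lower}

An LCU may have arbitrarily many terms at no cost, so counting parameters gives no bound. We instead bound the Gaussian width of the class of cheap formulas.

\subsection{Arbitrary depth}\label{sec:any}

\begin{proposition}\label{prop:any}
For $q\ge1$, the class $\F_q$ of formulas with workspace dimension $w$ and cost at most $q$ satisfies
\[
\G(\F_q)\le Cq^2w^{3/2}\sqrt{\log(Nw)}.
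\]
This remains true if up to $N$ further fixed contraction-valued functions are admitted as leaves of cost $1$.
\end{proposition}

\begin{proof}
By induction on the expression, every $G\in\F_q$ is a convex combination of functions $BYB'$. Here $B,B'$ are constant contractions and $Y$ has one of these types:
\begin{enumerate}
\item[(a)] the identity or a leaf;
\item[(b)] $G_1G_2$, with $G_1\in\F_r$, $G_2\in\F_s$, $r+s=q$ and $r,s\ge1$;
\item[(c)] $p^\diamond(G_1)$, with $\deg p=k\in[2,q]$ and $G_1\in\F_{\lfloor q/k\rfloor}$.
\end{enumerate}
Indeed, phases, factors of cost zero and polynomials of degree one are absorbed into $B$ and $B'$. It suffices to bound the width of these functions.

For each type, $B$, $B'$ and $p$ range over unit balls of real normed spaces of total dimension at most $4w^2+2q+2$. We use the operator norm for $B,B'$ and the supremum norm for $p$. Replace these balls by nets of radius $(Nw)^{-2}$. This moves each value by at most $3(Nw)^{-2}$ in operator norm, and changes the width by $O(1)$. The number $M$ of choices of a type and of net points satisfies $\log M\le Cqw^2\log(Nw)$.

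For a fixed choice, the supremum over $G_1,G_2$ is a $\sqrt w$-Lipschitz function of the Gaussians. Write $\G_q=\G(\F_q)$. The expectation of that supremum is $0$ in case (a). In case (c) it is at most $k^2\G_{\lfloor q/k\rfloor}$, by Lemma~\ref{lem:lip} and Sudakov--Fernique. In case (b), Cauchy--Schwarz gives
\[
\|G_1G_2-G_1'G_2'\|_F^2\le\frac qr\|G_1-G_1'\|_F^2+\frac qs\|G_2-G_2'\|_F^2.
\]
Comparison with a sum of two independent processes bounds the expectation by $\sqrt{q/r}\,\G_r+\sqrt{q/s}\,\G_s$. Put $E=Cw^{3/2}\sqrt{\log(Nw)}$. Concentration now yields
\[
\G_q\le Eq+\max\Bigl\{0,\ \max_{r+s=q}\Bigl(\frac qr\G_r+\frac qs\G_s\Bigr),\ \max_{2\le k\le q}k^2\G_{\lfloor q/k\rfloor}\Bigr\}.
\]
We obtain $\G_q\le E(2q^2-q)$ by induction, since the induction hypothesis bounds each term in the maximum by $E(2q^2-2q)$.
\end{proof}

The additional leaves can be, for instance, controlled single-qubit signal operators. The proposition then also covers signal processing sequences with arbitrary gates on $\log w$ qubits.

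\subsection{Bounded depth}\label{sec:shallow}

The factor $q^2$ above comes from Markov's inequality. In the spherical distance, QSVT loses only a factor $k$. That distance is not induced by a norm on the disc, however, so LCU needs a new argument. We show that a scalar formula can be approximately described with about $q^2$ bits, with a controlled loss per layer.

Fix $\eta\in(0,1]$ and put $\nu=2+\eta$. A \emph{table} is a function $X\to\mathbb Q^3$, where we regard $\mathbb R\subset\mathbb C\subset\mathbb R^3$. Let $\ell(a)\ge1$ be the prefix-free Kolmogorov complexity of a table $a$, relative to an oracle for the coordinates of $X$. Only two properties are needed. At most $2^t$ tables have $\ell\le t$. If a fixed algorithm computes $a$ from tables $a_i$ and $t$ further bits, then $\ell(a)\le C(1+t+\sum_i\ell(a_i))$.

\begin{definition}
Let $b\ge1$. A function $a:X\to\mathbb R^3$ is \emph{$b$-compressible} if for every $\epsilon\in(0,1]$ there is a random table $\hat a$ with
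\[
\max_x\E|\hat a(x)-a(x)|^2\le\epsilon^2,\qquad \E\,\ell(\hat a)\le(b/\epsilon)^\nu.
\]
We call $\hat a$ a table of accuracy $\epsilon$.
\end{definition}

Up to a constant factor in $b$, it suffices to reach accuracy $C\epsilon$ for $\epsilon$ a power of two. Constants of modulus at most $2$ are $C$-compressible, and $\Phi(z_j)$ and $\Phi(\bar z_j)$ are $C\sqrt{\log2n}$-compressible. A fixed computable Lipschitz map of two $b$-compressible functions is $Cb$-compressible: move each entry to a nearly closest point of the domain of the map, apply the map, and round.

\begin{lemma}[Multilevel sampling]\label{lem:sample}
Let $a_i:X\to[0,2]$ and $g_i:X\to\{|z|\le1\}$ be finitely many functions.
\begin{enumerate}
\item[(a)] If every $a_i$ is $B$-compressible and $(\theta_i)$ is a probability vector, then $(\sum_i\theta_ia_i^2)^{1/2}$ is $C\eta^{-2}B$-compressible.
\item[(b)] If $a_i$ is $b_i$-compressible and $B=\sum_ib_i$, then $\min\{2,(\sum_ia_i^2)^{1/2}\}$ is $C\eta^{-2}B$-compressible.
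\item[(c)] If $g_i$ is $b_i$-compressible and $B=\sum_ib_i$, then $\prod_ig_i$ is $C\eta^{-2}B$-compressible.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a power of two $\epsilon\le1$. In (a), discard zero weights and put $c_i=\theta_i$, $b_i=B$ and $\epsilon_i=\epsilon$. In (b) and (c), let $\theta_i$ be the power of two in $(b_i/2B,b_i/B]$, and put $c_i=1$ and $\epsilon_i=\theta_i\epsilon$. In every case,
\begin{equation}\label{eq:par}
\sum_i\theta_i\le1,\qquad\theta_i\le c_i,\qquad c_i\epsilon_i=\theta_i\epsilon,\qquad b_i/\epsilon_i\le2B/\epsilon.
\end{equation}
Let $v_i=a_i^2$ and $s_i=a_i$ in (a) and (b). Let $v_i=g_i$ and $s_i=1$ in (c). All error estimates below are at a fixed point $x$.

\emph{Step 1: approximations at each scale.} For $j\ge0$ put $\delta_{ij}=2^j\epsilon_i$. We construct random tables $y_{ij}$ with
\begin{equation}\label{eq:scale}
\E|y_{ij}-v_i|^2\le C\delta_{ij}^2(s_i^2+\epsilon^2).
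\end{equation}
If $\delta=\delta_{ij}>1$, take $y_{ij}=0$. Otherwise, in (c) take a table of accuracy $\delta$. In (a) and (b), let $m$ be the pointwise median of $t=4j+5$ independent tables of accuracy $\delta$, and take $y_{ij}=(m-4\delta)_+^2$. Then
\[
|y_{ij}-a_i^2|\le2a_i\bigl(|m-a_i|+4\delta\bigr)+\bigl(|m-a_i|-4\delta\bigr)_+^2.
\]
Chebyshev's inequality and a union bound give $\Pr(|m-a_i|>\lambda\delta)\le(2/\lambda)^t$ for $\lambda\ge2$. Integrating this tail gives
\[
\E|m-a_i|^2\le C\delta^2,\qquad\E(|m-a_i|-4\delta)_+^4\le C2^{-t}\delta^4\le C\epsilon_i^4.
\]
This proves~\eqref{eq:scale}. For $\delta_{ij}\le1$ we also have $\E\,\ell(y_{ij})\le C(j+1)(b_i/\delta_{ij})^\nu$.

\emph{Step 2: sampling the differences.} Put $\rho_{ij}=\theta_i4^j(j+1)^2$. Independently for each $(i,j)$ with $\delta_{ij}\le1$, draw a Poisson number, of mean $\rho_{ij}$, of independent copies of $y_{ij}-y_{i,j+1}$. Let $\hat v_i$ be the sum of all copies with first index $i$, each divided by its $\rho_{ij}$. The means telescope, so
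\[
\E\hat v_i=\E y_{i0},\qquad\operatorname{Var}\hat v_i=\sum_j\E|y_{ij}-y_{i,j+1}|^2/\rho_{ij}.
\]
By~\eqref{eq:par} and~\eqref{eq:scale},
\begin{equation}\label{eq:bv}
c_i|\E\hat v_i-v_i|\le C\theta_i\epsilon(s_i+\epsilon),\qquad\operatorname{Var}(c_i\hat v_i)\le C\theta_i\epsilon^2(s_i^2+\epsilon^2).
\end{equation}

\emph{Step 3: the error.} In (a) and (b), put $S=\sum_ic_ia_i^2$ and $\hat S=\sum_ic_i\hat v_i$. Since $\sum_i\theta_ia_i^2\le S$ and $\sum_i\theta_ia_i\le\sqrt S$, equation~\eqref{eq:bv} gives $\E(\hat S-S)^2\le C\epsilon^2(S+\epsilon^2)$. Now
\[
\bigl(\hat S_+^{1/2}-S^{1/2}\bigr)^2\le\min\bigl\{(\hat S-S)^2/S,\ |\hat S-S|\bigr\}.
\]
Use the first bound if $S\ge\epsilon^2$, and the second otherwise. Thus $\min\{2,\hat S_+^{1/2}\}$, after rounding, has accuracy $C\epsilon$.

In (c), use $\prod_i\hat v_i$. Put $m_i=\E\hat v_i$. The bias is at most $\prod_i(1+C\theta_i\epsilon)-1\le C\epsilon$. By independence, the variance is
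\[
\prod_i\bigl(|m_i|^2+\operatorname{Var}\hat v_i\bigr)-\prod_i|m_i|^2\le e^{C\epsilon}\bigl(e^{C\epsilon^2}-1\bigr)\le C\epsilon^2.
\]

\emph{Step 4: the length.} Record $\epsilon$ and, for each copy drawn, its two tables and its weight $c_i/\rho_{ij}$. In (a), the weight is determined by $j$; the index $i$ is not recorded. In (b) and (c), it is determined by $j$ and the integer $\log(1/\theta_i)\le j+\log(1/\delta_{ij})$. In (c) we also insert at most $B$ separators between factors. A copy at level $j$ has expected length at most $C(j+1)(b_i/\delta_{ij})^\nu\le C(j+1)2^{-j\nu}(B/\epsilon)^\nu$. The expected total is therefore at most
\[
C(B/\epsilon)^\nu\Bigl(1+\sum_i\theta_i\sum_{j\ge0}(j+1)^32^{-j\eta}\Bigr)\le C\eta^{-4}(B/\epsilon)^\nu.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:closure}
Let $g_i$ take values in the closed disc, and let $\Phi(g_i)$ be $b_i$-compressible. Then $\Phi(g)$ is $b$-compressible, where
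\[
b=\begin{cases}C\eta^{-2}\max_ib_i&\text{if $g$ is an LCU of the $g_i$},\\ C\eta^{-2}\sum_ib_i&\text{if }g=\prod_ig_i,\\ Ckb_1&\text{if $g=p^\diamond(g_1)$ is a QSVT of degree $k\ge1$}.\end{cases}
\]
\end{lemma}

\begin{proof}
Write $\Phi(g_i)=(g_i,s_i)$ and $\Phi(g)=(g,s)$.

For an LCU, absorb the phases and add the zero function, so that $g=\sum_i\theta_ig_i$ is a convex combination. Applying Lemma~\ref{lem:sample}(a) to the functions $\sqrt{2+\re g_i}$ handles $\re g$, and the imaginary part is treated in the same way. For $s$, use the identity
\[
s^2=\sum_{i,j}\theta_i\theta_ja_{ij}^2,\qquad a_{ij}^2=1-\re(\bar g_ig_j)=\tfrac12\bigl(|g_i-g_j|^2+s_i^2+s_j^2\bigr).
\]
Since $a_{ij}$ is a Lipschitz function of $\Phi(g_i)$ and $\Phi(g_j)$, Lemma~\ref{lem:sample}(a) applies again.

For a product, Lemma~\ref{lem:sample}(c) handles $g$. The function $\lambda(s)=\min\{2,\sqrt{-\ln(1-s^2)}\}$ is Lipschitz on $[0,1]$, and
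$\lambda(s)=\min\{2,(\sum_i\lambda(s_i)^2)^{1/2}\}$.
So Lemma~\ref{lem:sample}(b) handles $\lambda(s)$. We recover $s$ as a Lipschitz function of $\lambda(s)$ and $g$:
\[
s=\sqrt{1-e^{-\lambda(s)^2}}+\sqrt{1-\min\{|g|,e^{-2}\}^2}-\sqrt{1-e^{-4}}.
\]

For QSVT, take a table of accuracy $\epsilon/k$ for $\Phi(g_1)$ and use Lemma~\ref{lem:lip}(ii). Specify $p$ to uniform error $\epsilon^2$ by rounding its Chebyshev coefficients. This takes $O(k\log(2k/\epsilon))\le C(k/\epsilon)^2$ bits. It changes the result by $O(\epsilon)$, because $z\mapsto(1-|z|^2)_+^{1/2}$ is H\"older continuous with exponent $1/2$.
\end{proof}

Define
\[
L_h=\Bigl(2+\frac{\log N}{h+1}\Bigr)^{h+1}.
\]
Note that $L_h=N^{o(1)}$ when $h=o(\log N)$.

\begin{proposition}\label{prop:shallow}
The class of scalar formulas of cost at most $q\ge1$ and depth at most $h$ has Gaussian width at most $qL_h^C$.
\end{proposition}

\begin{proof}
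By distributivity, such a formula is an LCU of possibly empty products. Each factor is a leaf or a QSVT of a formula of depth at most $h-1$. The costs of the factors are positive and sum to at most $q$. By Lemma~\ref{lem:closure} and induction on $h$, the function $\Phi(g)$ is $b$-compressible with
\[
b=q\sqrt{\log2n}\,(C\eta^{-4})^{h+1}.
\]
By Markov's inequality for expectations, some table has $\|\hat g-g\|_2^2\le3\epsilon^2$ and length at most $C(b/\epsilon)^\nu$. Hence $\log\mathcal N(\epsilon)\le C(b/\epsilon)^\nu$ for all $\epsilon>0$. Dudley's bound with $\epsilon_0=b/\sqrt N$ gives width at most $CbN^{\eta/4}/\eta$.

Choose $\eta=\min\{1,(h+1)/\log N\}$. Then $N^\eta\le2^{h+1}\le L_h$, $\eta^{-(h+1)}\le L_h$ and $\log2n\le1+\log N\le L_h$.
\end{proof}

\subsection{Hard instances}

For a formula of cost at most $q\ge1$ with workspace dimension $w$, let
\begin{equation}\label{eq:W}
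W=Cq^2w^{3/2}\sqrt{\log(Nw)}.
\end{equation}
If the formula is scalar and has depth at most $h$, we may instead take $W=qL_h^C$.

\begin{proposition}\label{prop:corr}
Let $\chi_1,\dots,\chi_K$ be orthonormal functions on $X$, and let $\xi=\sum_i\gamma_i\chi_i$ with independent real standard Gaussians $\gamma_i$. With probability at least $0.9$, every formula satisfies $|\langle\xi,g\rangle|\le W$, for both choices of $W$.
\end{proposition}

\begin{proof}
Fix $(q,w)$ or $(q,h)$. The corresponding class is closed under phases, so $Z=\sup_g|\langle\xi,g\rangle|=\sup_g\re\langle\xi,g\rangle$. By Bessel's inequality and Sudakov--Fernique, $\E Z$ is at most the Gaussian width of the class. Bessel's inequality also shows that $Z$ is $1$-Lipschitz in $\gamma$. Apply concentration with deviation $3qw$ or $3q(h+1)$, and sum over all integer parameters. The total failure probability is less than $0.1$, and the deviations are absorbed into $W$.
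\end{proof}

Let $\A_X$ be the diagonal tuple on $\mathbb C^X$ with joint eigenvalues $x\in X$, and let $\psi_X$ be the uniform superposition. Identify $g(\A_X)\psi_X$ with $g$, so that its norm is $\|g\|_2$. Suppose that $\xi$ satisfies Proposition~\ref{prop:corr} and that $|\langle\xi,f\rangle|\ge\tau\|\xi\|_2\|f\|_2$. If a formula solves $(f,\A_X,\psi_X)$ with error $\epsilon<\tau$, then $|\langle\xi,g\rangle|\ge(\tau-\epsilon)\|\xi\|_2\|g\|_2$. Hence
\begin{equation}\label{eq:test}
\frac1{\|g\|_2}\ge\frac{(\tau-\epsilon)\|\xi\|_2}{W}.
\end{equation}

Take the $\chi_i$ to be the normalized point masses, so that $\xi(x)=\sqrt N\gamma_x$, and put $f=\operatorname{sgn}\xi$. Since $\E|\gamma_x|=\sqrt{2/\pi}>3/4$, the law of large numbers shows that for large $N$ we can choose $\xi$ as in Proposition~\ref{prop:corr} with
\begin{equation}\label{eq:xi}
\|\xi\|_2\ge\sqrt N/2,\qquad\langle\xi,f\rangle\ge\tfrac34\|\xi\|_2.
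\end{equation}
At error $1/2$, equation~\eqref{eq:test} gives $1/\|g\|_2\ge\sqrt N/(8W)$. Since $Q=q/\|g\|_2$ and $Q^2\ge q^2/\|g\|_2$, we have proved the following.

\begin{theorem}[Lower bounds for formulas]\label{thm:lower}
Let $X$ consist of $N\ge n$ points of the closed unit polydisc, with $N$ larger than an absolute constant. There is $f:X\to\{\pm1\}$ such that every formula solving $(f,\A_X,\psi_X)$ with error $1/2$ has total cost
\[
Q\ge cN^{1/4}w^{-3/4}(\log Nw)^{-1/4}.
\]
If the formula is scalar and has depth at most $h$, then also $Q\ge\sqrt N/L_h^C$.
\end{theorem}

Commuting reflections correspond to $X=\{\pm1\}^n$.

\section{Upper bounds}\label{sec:upper}

In this section all formulas are scalar and real, and they are evaluated on strings of signs, which we call bits. Let $T_k$ be the Chebyshev polynomial of degree $k$.

\subsection{Quantum algorithm}

\begin{lemma}[Exact search]\label{lem:search}
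Let $f$ be $\pm1$-valued. Let $e_\omega$ be $\{0,1\}$-valued formulas of cost at most $q$ and depth at most $h$, indexed by a finite probability space. Suppose that $\E_\omega e_\omega=p\,\mathbf 1[f=-1]$, where $p\ge\pi^2/(4k^2)$ is a constant and $k$ is a positive integer. Then $f$ has a formula of cost at most $2kq$ and depth at most $h+2$.
\end{lemma}

\begin{proof}
Put $\lambda=\sin^2(\pi/2k)/p\le1$. Since $-T_2(e_\omega)=1-2e_\omega$, the LCU $v=1-\lambda-\lambda\E_\omega T_2(e_\omega)$ equals $1$ where $f=1$, and $\cos(\pi/k)$ where $f=-1$. Hence $T_k(v)=f$.
\end{proof}

The next lemma adds a block of bits to the domain. Part (i) is ordinary search. Part (ii) handles $\log m$ more bits at the same price.

\begin{lemma}[One round]\label{lem:round}
Split the input as $(x',y)$. Suppose that every $\pm1$-valued function of $y$ has a formula of cost at most $q$ and depth at most $h$. Let $f(x',y)$ be $\pm1$-valued.
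\begin{enumerate}
\item[(i)] Suppose that $x'$ consists of $m$ bits, given by formulas of depth at most $h$ whose costs sum to $q'$. Then $f$ has a formula of cost at most $6\cdot2^{m/2}(q+q')$ and depth at most $h+2$.
\item[(ii)] Suppose that $x'$ consists of $m+\log m$ bits, where $m\ge2$ is a power of two, and that every $\pm1$-valued function of $x'$ has a formula of cost at most $q'$ and depth at most $h$. Then $f$ has a formula of cost at most $4\cdot2^{m/2}(q+q')$ and depth at most $h+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $J=2^m$. For (i), take $\omega$ uniform in $\{\pm1\}^m$ and
\[
e_\omega=\frac{1-f(\omega,y)}2\prod_{i=1}^m\frac{1+\omega_ix_i'}2.
\]
Apply Lemma~\ref{lem:search} with $p=1/J$ and $k=\lceil2\sqrt J\rceil$.

For (ii), read $x'$ as a pair $(u,a)\in\{1,\dots,J\}\times\{1,\dots,m\}$. For fixed $y$, the function $f$ is then a list of $J$ words $f_u(y)\in\{\pm1\}^m$, and we want letter $a$ of word $u$. Let $\omega$ consist of independent uniform guesses $\sigma_1,\dots,\sigma_J\in\{\pm1\}^m$ and an independent uniform ordering of $\{1,\dots,J\}$. Let $u^*=u^*(\omega,y)$ be the first index in this ordering with $\sigma_{u^*}=f_{u^*}(y)$. Put $u^*=0$ if there is none.

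Each guess is correct independently with probability $1/J$. By symmetry, for every $y$ and every $u\ge1$,
\[
\Pr(u^*=u)=p:=\frac{1-(1-1/J)^J}{J}\ge\frac{1-1/e}J>\frac{\pi^2}{16J}.
\]
Let $s=(s_0,\dots,s_J)$ be uniform signs, and define
\[
e_\omega=\E_s\Bigl[\frac{1-\sigma_{u,a}}2\,s_u\cdot s_{u^*(\omega,y)}\Bigr]=\mathbf 1[\sigma_{u,a}=-1]\,\mathbf 1[u=u^*].
\]
For fixed $\omega$ and $s$, the factor $\frac12(1-\sigma_{u,a})s_u$ is an average of two $\pm1$-valued functions of $x'$. The factor $s_{u^*(\omega,y)}$ is a $\pm1$-valued function of $y$ alone. So $e_\omega$ has cost at most $q+q'$ and depth at most $h$.

When $u=u^*$, the guess $\sigma_u$ is correct. Therefore $\E_\omega e_\omega=p\,\mathbf 1[f=-1]$. Apply Lemma~\ref{lem:search} with $k=2\sqrt J$.
\end{proof}

\subsection{Complexity analysis}

Part (i), with no remaining bits $y$, computes any Boolean function of $s$ input bits with cost $6s2^{s/2}$ and depth $2$. We use it for the innermost block and for the functions of $x'$ in part (ii).

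First take $m=64$. Each round of type (ii) consumes $70$ bits and changes the cost from $q$ to at most $2^{34}(q+C)$. Every Boolean function of $n$ bits therefore has a formula of cost $O(2^{17n/35})$ and depth $O(n)$.

Next suppose that $h$ and $t=n/h$ are large. Let $r=\lfloor h/2\rfloor-1$, let $m$ be the power of two in $(t/2,t]$, and put $m'=m+\log m\le2m$. Use $r$ rounds of type (ii). They leave $s=n-rm'\ge m'$ bits, and the depth is $2r+2\le h$. Since $2^{m/2}=2^{m'/2}/\sqrt m$, the cost is at most
\[
(4\cdot2^{m/2})^r(r+1)\,6n2^{s/2}=6n(r+1)\,2^{n/2}(16/m)^{r/2}\le6h^2t\,2^{n/2}(32/t)^{h/5}.
\]
For large $h$ and $t$ this is at most $2^{n/2}t^{-h/10}$.

These formulas equal $f$ exactly on $\{\pm1\}^n$, so $\|g(\A)\psi\|=1$. On the other hand, for $N=2^n$ we have $L_h\le t^{4h}$ when $t\ge2$. Combining the constructions with Theorem~\ref{thm:lower} gives the following.

\begin{theorem}[Cost as a function of depth]\label{thm:depth}
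There are absolute constants $C$ and $h_0$ such that, for $h_0\le h\le n/h_0$,
\[
2^{n/2}(h/n)^{Ch}\le Q(n,h)\le2^{n/2}(h/n)^{h/10}.
\]
Moreover, $c\,2^{n/4}n^{-1/4}\le Q(n,\infty)\le C\,2^{17n/35}$ for all large $n$. Both upper bounds hold with error zero.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Contour integral}

Fix $R>1$ and put $r=1/R$. Let $f=\sum_\alpha c_\alpha z^\alpha$ be holomorphic near the closed polydisc of radius $R$, and bounded by $1$ on it. In this subsection, asymptotic constants may depend on $R$.

The upper bound is the elementary Taylor LCU. Parseval's identity gives $\sum|c_\alpha|^2R^{2|\alpha|}\le1$. Also,
\begin{equation}\label{eq:tail}
\sum_\alpha r^{2|\alpha|}=\lambda_R^{2n},\qquad\sum_{|\alpha|>D}r^{2|\alpha|}\le r^D(1-r)^{-n}.
\end{equation}
By Cauchy--Schwarz, $\sum|c_\alpha|\le\lambda_R^n$, and truncation at degree $O(n+\log(1/\epsilon))$ changes $f(\A)$ by at most $\epsilon$. This holds for all commuting contractions, normal or not.

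For the lower bound, let $K_D$ be the number of monomials of degree $D$. By~\eqref{eq:tail}, for large $n$ there is a degree $1\le D=O(n)$ such that $K=K_D$ satisfies
\[
Kr^{2D}=\Omega(\lambda_R^{2n}/n).
\]
Let $X$ consist of all $n$-tuples of $m$th roots of unity, where $m=\lceil2\pi nD\rceil$. Then $\log N=O(n\log n)$. The monomials of degree $D$ are orthonormal on $X$ and orthogonal to the constants.

Choose $\xi=\sum_{|\alpha|=D}\gamma_\alpha z^\alpha$ as in Proposition~\ref{prop:corr}. By Gaussian tail bounds, we may also require $\|\xi\|_2^2\ge K/2$ and $\max_X|\xi|\le C\sqrt{K\log N}$. Each point of the torus is within angle $\pi/m$ of a point of $X$ in every coordinate. Bernstein's inequality therefore bounds $|\xi|$ on the torus by $2\max_X|\xi|$. By homogeneity and the maximum principle,
\[
|\xi|\le S:=CR^D\sqrt{K\log N}
\]
on the polydisc of radius $R$.

Put $f=(1+\xi/S)/2$. Then $1/2\le\|f\|_2\le1$, and~\eqref{eq:test} applies with $\tau=\sqrt{K/2}/(2S)=2^{-O(n)}$. For $\epsilon\le\tau/2$ it gives
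\[
\frac1{\|g\|_2}\ge\frac K{8SW}=\Omega\Bigl(\frac{\lambda_R^n}{Wn\sqrt{\log n}}\Bigr).
\]
For $h=\lfloor n/\log n\rfloor$ we have $L_h=2^{o(n)}$. Using the two choices of $W$ as in Theorem~\ref{thm:lower}, we obtain the following.

\begin{theorem}[The optimal exponential base]\label{thm:contour}
Fix $R>1$, and consider functions holomorphic near the closed polydisc of radius $R$ and bounded by $1$ on it.
\begin{enumerate}
\item[(i)] Every such function can be block-encoded on commuting contractions, with normalization $\lambda_R^n$ and error $\epsilon\in(0,1/2)$, by a scalar formula of depth $0$ and cost $O(n+\log(1/\epsilon))$.
\item[(ii)] There is a constant $C_R$ with the following property. For large $n$, there are such a function, commuting unitaries and a state with $\|f(\A)\psi\|\ge1/2$ for which, at error $2^{-C_Rn}$, every scalar formula of depth at most $n/\log n$ has total cost at least $\lambda_R^{\,n-o(n)}$. Every formula of any depth with $w=2^{o(n)}$ has total cost at least $\lambda_R^{\,n/2-o(n)}$.
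\end{enumerate}
\end{theorem}

The small error in (ii) increases the cost in (i), and the cost of the contour algorithm of~\cite{JA}, only by a factor polynomial in $n$.

\subsection{Fourier transform}

Fix $n\ge2$. Let $\mathcal T_d$ be the set of real trigonometric polynomials of period $1$ and degree at most $d$ in each variable, bounded by $1$. Here $\tO$ hides constants depending on $n$ and polynomial factors in $\log(d/\epsilon)$.

For the lower bound, take $X=\{0,\frac1{d+1},\dots,\frac d{d+1}\}^n$. The Fej\'er kernel
\[
\Bigl(\frac{\sin\pi(d+1)x}{(d+1)\sin\pi x}\Bigr)^2
\]
has degree $d$. It equals $1$ at $0$ and vanishes at the other grid points, and its translates by grid points sum to $1$. Tensor products of these translates extend every sign function on $X$ to an element of $\mathcal T_d$. Thus Theorem~\ref{thm:lower} applies with $N=(d+1)^n$.

For the upper bound, we reduce $f\in\mathcal T_d$ to a Boolean function of the binary digits of $x$. A random shift and a window avoid the points where a digit changes. A deconvolution removes the rounding error.

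\paragraph{An exact identity.}
Let $D=2^t\in[4\pi nd,8\pi nd]$, let $\mu=1/(24nt)$, and let $\delta>0$ be small. We use three real polynomial approximations from~\cite[Lemmas 25, 29 and 57]{GSLW}, all bounded by $1$ on $[-1,1]$.
\begin{itemize}
\item There is an odd $P$ of degree $O(\mu^{-1}\log(1/\delta))$ that is within $\delta$ of $\operatorname{sgn}y$ for $|y|\ge\mu$.
\item There is an even $\phi\ge0$, of the same order of degree, with $\phi\le\delta$ for $|y|\le\mu$ and $\phi\ge1-\delta$ for $|y|\ge3\mu$. It is one minus the square of a rectangle approximation.
\item The functions $\cos\tau x$ and $\sin\tau x$ have even and odd $\delta$-approximations of degree $O(\tau+\log(1/\delta))$.
\end{itemize}
For $1\le i\le t$ and $1\le j\le n$, put $y_{ij}(v)=\frac12\sin(2^i\pi v_j)$. When all are nonzero, their signs determine $[v]=\lfloor Dv\rfloor/D$ modulo $1$. Define the window $\Omega(v)=\prod_{i,j}\phi(y_{ij}(v))$. The set where some $|y_{ij}|<3\mu$ has measure at most $6\mu nt=1/4$. So the mean $\bar\Omega$ over $[0,1)^n$ is at least $1/2$ when $\delta\le1/(3nt)$.

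For a real trigonometric polynomial $F$ of degree at most $d$ in each variable, define
\[
(TF)(x)=\frac1{\bar\Omega}\int_{[0,1)^n}\Omega(x+s)F([x+s]-s)\,ds=\frac1{\bar\Omega}\int_{[0,1)^n}\Omega(v)F\bigl(x-(v-[v])\bigr)\,dv.
\]
The second expression is an average of translates of $F$ by at most $1/D$ in each coordinate. Hence $T$ preserves this space of polynomials, and Bernstein's inequality gives $\|TF-F\|_\infty\le(2\pi nd/D)\|F\|_\infty\le\frac12\|F\|_\infty$. We may therefore take $F=\frac12T^{-1}f$, which satisfies $\|F\|_\infty\le1$ and
\begin{equation}\label{eq:deconv}
f(x)=\Lambda\int_{[0,1)^n}\Omega(x+s)F([x+s]-s)\,ds,\qquad\Lambda=2/\bar\Omega\le4.
\end{equation}

\paragraph{Implementation.}
For fixed $s$, the value $F([x+s]-s)$ is a $[-1,1]$-valued function of the $nt$ bits $\operatorname{sgn}y_{ij}(x+s)$. Rounding its values independently writes it as an LCU of Boolean functions. We compute these by Lemma~\ref{lem:round}, with cost $D^{O(n)}$ when the bits have unit cost. Replace each bit by $P(y_{ij})$, and multiply the result by $\Omega$.

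By Lemma~\ref{lem:lip} and induction, a scalar formula of cost $q$ is $q^2$-Lipschitz in the maximum norm of its inputs. If all $|y_{ij}|\ge\mu$, the replacement therefore causes error at most $D^{O(n)}\delta$. Otherwise $\Omega\le\delta$, and the error is at most $2\delta$.

Finally, the addition formula writes $y_{ij}(x+s)$ as an LCU of $\sin(2^i\pi x_j)$ and $\cos(2^i\pi x_j)$. Replace these by their polynomial approximations. The same Lipschitz bound shows that a choice with $\log(1/\delta)=O(\log(d/\epsilon))$ makes the total error at most $\epsilon/8$. All coefficients depend continuously on $s$, so a finite average approximates the resulting integral to error $\epsilon/8$. By~\eqref{eq:deconv}, we obtain a formula $g$ with $|\Lambda g-f|\le\epsilon$ on $[-1,1]^n$.

\paragraph{Cost.}
The formulas for the bits and for the window have depth $2$, and the window costs $\tO(D)$. Order the bits by decreasing $i$. The bit in position $l=0,\dots,nt-1$ then costs $\tO(D2^{-l/n})$. We let the outermost round read the most expensive bits, so that these are repeated least often.

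With $r$ rounds of type (i), each reading at most $m=\lceil nt/r\rceil$ bits, the cost is
\[
\tO\Bigl(\sum_{u=1}^r6^u2^{um/2}D\,2^{-(u-1)m/n}\Bigr)=\tO\bigl(9^rD^{n/2+1/r}\bigr).
\]
Here the last term is the largest because $n\ge2$. With rounds of type (ii) and $m=64$, a round that starts at position $l$ contributes $\tO(2^{17l/35}D2^{-l/n})$. This is largest at one of the ends of the range $0\le l\le nt$, and the total is $\tO(D+D^{17n/35})$. We have proved the following.

\begin{theorem}[Fourier sums]\label{thm:fourier}
Fix $n\ge2$.
\begin{enumerate}
\item[(i)] For large $d$ there are $f\in\mathcal T_d$, commuting Hermitian contractions and a state with $\|f(\A)\psi\|=1$ for which both bounds of Theorem~\ref{thm:lower} hold with $N=(d+1)^n$.
\item[(ii)] For every $f\in\mathcal T_d$, $\epsilon\in(0,1/2)$ and integer $1\le r\le\log d$, there are $\Lambda\le4$ and a scalar formula $g$ with $|\Lambda g-f|\le\epsilon$ on $[-1,1]^n$. The formula has depth at most $2r+2$ and cost $\tO(9^rd^{n/2+1/r})$.
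\item[(iii)] Without a bound on the depth, the cost in (ii) can be reduced to $\tO(d^{\max\{1,17n/35\}})$.
\end{enumerate}
\end{theorem}

Thus for two variables, scalar formulas match the $\tO(d)$ cost of unrestricted circuits. For three or more variables, scalar formulas of depth $o(\log d)$ are polynomially worse. For five or more, scalar formulas of every depth are polynomially worse.

\subsection{Ancilla-efficient algorithm}

We now consider estimating $\langle\psi|f(\A)^\dagger Of(\A)|\psi\rangle$ with the test of~\cite{Cha}, as used in~\cite{JA}. One run prepares $|+\rangle|0\rangle|\psi\rangle$ and applies the block-encodings of two formulas $g_1,g_2$ on the two branches of the first qubit. It then measures $\sigma_x\otimes|0\rangle\langle0|\otimes O$ and records only the eigenvalue. We allow the formulas to depend on earlier outcomes, and allow arbitrary classical postprocessing. The state is accessed only through these runs.

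Take $X=\{\pm1\}^n$, and take $\xi$ and $f$ as in~\eqref{eq:xi}. Put $u=\xi/\|\xi\|_2$, and let $\Pi$ be the projector onto $u$. On $\mathbb C^X\otimes\mathbb C^2$, use the matrices $\A_X\otimes I$, the two states $\psi_b=\psi_X\otimes|b\rangle$, and
\[
O=\Pi\otimes\sigma_z+(I-\Pi)\otimes\sigma_x.
\]
Then $O^2=I$. The target value is $(-1)^b|\langle u,f\rangle|^2$, which has modulus at least $9/16$. An estimate with error $1/2$ therefore determines $b$.

A run returns $\pm1$ with probabilities $(p\pm(-1)^b\beta)/2$, and returns $0$ otherwise. Here
\[
p=\tfrac12\bigl(\|g_1\|_2^2+\|g_2\|_2^2\bigr),\qquad\beta=\re\bigl(\overline{\langle u,g_2\rangle}\langle u,g_1\rangle\bigr).
\]
Proposition~\ref{prop:corr} gives $|\beta|\le\min\{p,4W^2/N\}$, with $W$ as in~\eqref{eq:W}. The Hellinger affinity of the two outcome distributions is $1-p+\sqrt{p^2-\beta^2}\ge1-\beta^2/p$. We always have $\beta^2/p\le4W^2/N$, and if $p\ge1/4$ then $\beta^2/p\le64W^4/N^2$.

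If each run has affinity at least $1-\delta$, conditioning on earlier outcomes shows that $T$ runs have affinity at least $1-T\delta$. Determining $b$ with probability $2/3$ requires total variation distance at least $1/3$, and hence affinity at most $\sqrt8/3$. This proves our last theorem.

\begin{theorem}[Sampling schemes]\label{thm:hybrid}
For large $n$ there are a Boolean function of $n$ commuting reflections, an observable of norm $1$ and two input states with the following property. Consider a scheme of the above form that uses formulas of cost and workspace dimension $\operatorname{poly}(n)$, and achieves error $1/2$ with probability $2/3$ on both states. It needs $2^n/\operatorname{poly}(n)$ runs. If all its formulas satisfy $\|g(\A)\psi\|\ge1/2$, it needs $4^n/\operatorname{poly}(n)$ runs.
\end{theorem}

The expansion of a Boolean function in products of the reflections has coefficient norm $\|c\|_1\le2^{n/2}$. Sampling these unitaries therefore uses $O(\|c\|_1^4)=O(4^n)$ runs, which matches the second bound up to a polynomial factor.

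\end{document}
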